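\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Entangled and Non-Signaling Encoders in Generalized Gaussian Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoders of a generalized Gaussian multiterminal source coding system are allowed to share finite-dimensional entanglement or non-signaling correlations, while the sources, the messages, and the decoder stay classical. Assume that the source covariance is nonsingular and that the unassisted system has a sum-rate gap to centralized coding at small distortion $d$. As $d\downarrow0$, entanglement removes a fraction of this gap of exact order $1/\log(1/d)$, and non-signaling correlations remove asymptotically at least half of it, but not all. If the encoders observe disjoint sets of sources, or if there are at most three sources, the two fractions are asymptotic to $1/(2\log(1/d))$ and $1/2$. For two separately encoded, correlated, unit-variance sources, entanglement lowers the Wagner--Tavildar--Viswanath sum rate at every $d\in(0,1)$.
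\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $L$ jointly Gaussian sources are observed by $M$ encoders, each of which sees a subset of them, and that one decoder must reproduce all the sources with average mean squared error $d$. If some encoder sees everything, the minimum sum rate is found by reverse water-filling \cite{CT}. Otherwise there is usually a penalty, because encoders with different views cannot coordinate their quantization errors.

For encoders with disjoint views, this penalty is known for two scalar sources \cite{WTV} and for any number of sources at small $d$ \cite{WCW,WC}, and it vanishes as $d\downarrow0$ \cite{ZB}. (See \cite{CSX} for a recent low-distortion result on finite alphabets.) For overlapping views, \cite{CEK} determines when the penalty is zero at small $d$, and \cite{CXCWW} treats the symmetric case. Xie, Tu, Zhou, and Chen \cite{XTZC} conjectured, and proved for $L\le3$, that the penalty is $\kappa d^2+o(d^2)$, where $\kappa$ has one term for each pair of sources that no encoder sees together.

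In \cite{XTZC}, the term of a pair that is seen together is cancelled by a description involving both sources. The same cancellation would occur if the two quantization noises had a suitable correlation of order $d$. Correlating two noises does not require either encoder to learn anything about the other's source. This suggests a question: \emph{how much of the penalty can be removed by a resource that correlates the encoders but cannot carry a signal?} Shared classical randomness removes none of it, since it amounts to time sharing. We consider quantum entanglement and general non-signaling correlations \cite{PR}.

The three resources turn out to behave differently. Whenever $\kappa>0$, entanglement saves a rate of exact order $d^2/\log(1/d)$, while non-signaling correlations save a fraction of $\kappa d^2$ that is asymptotically at least $1/2$ and is bounded away from $1$. We find the sharp constants for a class of topologies that contains all systems with disjoint views and all the cases in \cite{XTZC} that have a penalty. We also show that, for two correlated sources of equal variance, entangled encoders beat the optimal classical sum rate of \cite{WTV} at every nontrivial distortion.

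Such resources are known to help in certain classical interference and multiple-access channels \cite{QS,LALS} and in zero-error source-channel coding \cite{BBLPS}. We know of no earlier result on their value in Gaussian multiterminal source coding. Several of our tools are borrowed. Wagner and Anantharam \cite{WA} observed that correlated test-channel noises lead to rates that classical encoders cannot attain. We realize such noises by Winter's measurement compression \cite{Winter,WHBH}, used in the distributed manner of Atif, Heidari, and Pradhan \cite{AHP}. A small correlation then brings a first-order gain at a higher-order cost, as it does for cooperating encoders in \cite{NEL}. The converse starts from the auxiliary observation of \cite{WA,WCW}, which makes the sources conditionally independent, and contains a step familiar from information causality \cite{IC}. The logarithm comes from combining a matrix-valued Gaussian entropy inequality with a correlation bound for pure states (Lemmas \ref{lem:ent} and \ref{lem:pure}).

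Section \ref{sec:def} gives the model and the two theorems, which are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:conc} records what remains open.

Notation: Logarithms are natural. We write $X^n=(X(1),\dots,X(n))$, and a set used as a subscript selects a subvector or a principal submatrix. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $H$ denotes Shannon or von Neumann entropy, $h$ differential entropy, $D_{\rm KL}$ relative entropy, and $\gamma$ the standard Gaussian measure. A POVM is a positive operator-valued measure, and $\psi$ also stands for $|\psi\rangle\langle\psi|$. In Sections \ref{sec:def} and \ref{sec:proof1}, the constants in $O(\cdot)$ depend only on the source covariance and the topology.

\section{Problem Definition and Main Results}\label{sec:def}

Let $X(1),X(2),\dots$ be independent copies of a zero-mean Gaussian vector $X=(X_1,\dots,X_L)$ with covariance $\Gamma\succ0$, and let $\Theta=(\theta_{i,j})=\Gamma^{-1}$. Let $\bS=\{\mathcal S_1,\dots,\mathcal S_M\}$ be a cover of $\{1,\dots,L\}$. Encoder $m$ observes $X^n_{\mathcal S_m}$.

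\begin{definition}
A code of length $n$ is a probability kernel $p(w_1,\dots,w_M|y_1,\dots,y_M)$, where $y_m\in\mathbb R^{|\mathcal S_m|\times n}$ and $w_m$ ranges over a finite set $\mathcal C_m$. The code is
\begin{enumerate}
\item \emph{unassisted} if each $w_m$ is a function of $y_m$;
\item \emph{entangled} if $p=\langle\psi|\bigotimes_mA_m(w_m|y_m)|\psi\rangle$, where $|\psi\rangle$ is a pure state of $M$ systems of arbitrary finite dimensions and $A_m(\cdot|y_m)$ is a POVM on system $m$ depending measurably on $y_m$;
\item \emph{non-signaling} if, for every $m$, $\sum_{w_m}p$ does not depend on $y_m$.
\end{enumerate}
The inputs $y_m=X^n_{\mathcal S_m}$ produce messages $W=(W_1,\dots,W_M)$, and the decoder forms $\hat X^n=\EE[X^n|W]$. The rate and the distortion matrix of the code are
\begin{align*}
R\triangleq\frac1n\sum_{m=1}^M\log|\mathcal C_m|,\qquad
D\triangleq\frac1n\sum_{t=1}^n\EE[(X(t)-\hat X(t))(X(t)-\hat X(t))^T].
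\end{align*}
For the three classes, let $r_\bS(d)$, $r^{\rm Q}_\bS(d)$, and $r^{\rm NS}_\bS(d)$, respectively, be the least $r$ such that for every $\epsilon>0$ some code in the class has $R\le r+\epsilon$ and $\tr(D)/L\le d+\epsilon$.
\end{definition}

\begin{remark}
Mixed states are included, since a purification can be handed to an encoder. Each class contains the preceding one, so $r_\bS\ge r^{\rm Q}_\bS\ge r^{\rm NS}_\bS\ge r_C$, where $r_C$ is the centralized rate-distortion function. For $d$ below the smallest eigenvalue of $\Gamma$, we have $r_C(d)=\frac12\log(\det(\Gamma)/d^L)$.
\end{remark}

Following \cite{XTZC}, let $\cE$ be the set of pairs $i<j$ such that no $\mathcal S_m$ contains both $i$ and $j$, and put
\begin{align*}
\kappa\triangleq\frac12\sum_{(i,j)\in\cE}\theta_{i,j}^2 .
\end{align*}
If $\kappa=0$, then $r_\bS(d)=r_C(d)$ for small $d$ (see \cite{CEK} or Section \ref{sec:ach}), and there is nothing to gain. Our converse involves one more parameter of the cover.

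\begin{definition}
A \emph{splitting} is a family $\bT=\{\cT_1,\dots,\cT_k\}$, $k\ge2$, of disjoint nonempty subsets of $\{1,\dots,L\}$ such that no $\mathcal S_m$ meets two of them. Let $\cE_\bT\subseteq\cE$ consist of the pairs whose elements lie in two different members of $\bT$. For $\cE\neq\emptyset$, let $\nu$ be the minimum of $\sum_\bT x_\bT$ over weights $x_\bT\ge0$ such that $\sum_{\bT:(i,j)\in\cE_\bT}x_\bT\ge1$ for all $(i,j)\in\cE$.
\end{definition}

\begin{remark}\label{rem:nu}
We have $1\le\nu\le L/2$. For the upper bound, take each $i$ that occurs in $\cE$ and give weight $1/2$ to the splitting formed by $\{i\}$ and the set of sources never seen together with $i$. Moreover, $\nu=1$ if $\cE=\cE_\bT$ for a single $\bT$. This is so if the $\mathcal S_m$ are disjoint, or become disjoint after a common core is deleted. It is also so for $L\le3$, where one of $\{\{1\},\{2\}\}$, $\{\{1,2\},\{3\}\}$, and $\{\{1\},\{2\},\{3\}\}$ serves as $\bT$ after relabelling.
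\end{remark}

\begin{theorem}\label{thm:1}
Let $\Gamma\succ0$ and $\bS$ be such that $\kappa>0$. As $d\downarrow0$,
\begin{align}
r_\bS(d)-r_C(d)=\kappa d^2+O(d^3),\label{eq:base}
\end{align}
and the fractions of this gap removed by the two resources satisfy
\begin{align}
\frac{1-o(1)}{2\log(1/d)}&\le\frac{r_\bS(d)-r^{\rm Q}_\bS(d)}{r_\bS(d)-r_C(d)}\le\frac{\nu+o(1)}{2\log(1/d)},\label{eq:Q}\\
\frac12-o(1)&\le\frac{r_\bS(d)-r^{\rm NS}_\bS(d)}{r_\bS(d)-r_C(d)}\le\frac{\nu}{\nu+1}+o(1).\label{eq:NS}
\end{align}
If $\nu=1$, in particular if the $\mathcal S_m$ are disjoint or $L\le3$, then
\begin{align*}
r^{\rm Q}_\bS(d)-r_C(d)=\kappa d^2\Big(1-\frac{1+o(1)}{2\log(1/d)}\Big),\qquad
r^{\rm NS}_\bS(d)-r_C(d)=\frac12\kappa d^2+o(d^2).
\end{align*}
\end{theorem}

\begin{remark}
The subject of this paper is (\ref{eq:Q}) and (\ref{eq:NS}). Equation (\ref{eq:base}) is the expression conjectured in \cite{XTZC}. We derive it along the way because (\ref{eq:Q}) needs the unassisted baseline with a remainder smaller than $d^2/\log(1/d)$.
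\end{remark}

The benefit of entanglement is not limited to high resolution.

\begin{theorem}\label{thm:2}
Let $L=2$ and $\bS=\{\{1\},\{2\}\}$, and let the sources have unit variances and correlation coefficient $\rho$ with $0<|\rho|<1$. Then $r^{\rm Q}_\bS(d)<r_\bS(d)$ for every $d\in(0,1)$.
\end{theorem}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

Let $\Phi$ be the symmetric matrix that agrees with $\Theta$ on the pairs in $\cE$ and is zero elsewhere. Then $\tr(\Phi)=0$ and $\|\Phi\|_F^2=4\kappa$. Put $\tau\triangleq\log(1/d)$.

\subsection{Achievability}\label{sec:ach}

The first lemma gives the extra rate that each resource needs in order to correlate the noises in a test channel $FX+N$.

\begin{lemma}\label{lem:inner}
Let $F$ be a $J\times L$ matrix, each row of which is supported in some $\mathcal S_m$, and let $\Sigma\succ0$ be $J\times J$. Put
\begin{align*}
D=(\Theta+F^T\Sigma^{-1}F)^{-1},\qquad d=\frac{\tr(D)}L,\qquad R_0=\frac12\log\frac{\det(\Gamma)}{\det(D)}.
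\end{align*}
\begin{enumerate}
\item If $\Sigma$ is diagonal, then $r_\bS(d)\le R_0$.
\item Suppose that $N=(N_1,\dots,N_J)$ has mean zero and covariance $\Sigma$, and that $N_j$ is the outcome of a measurement on part $j$ of a finite-dimensional pure state with marginals $\psi_1,\dots,\psi_J$. Then
\begin{align*}
r^{\rm Q}_\bS(d)\le R_0+D_{\rm KL}(P_N\|\mathcal N(0,\Sigma))+\sum_jH(\psi_j).
\end{align*}
\item For every $\Sigma$,
\begin{align*}
r^{\rm NS}_\bS(d)\le R_0+\frac12\log\det(\Sigma)+\frac12\sum_j\log(\Sigma^{-1})_{j,j}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{app:inner}.
\end{IEEEproof}

\begin{lemma}\label{lem:state}
Let $P=(p_{i,j})$ be a real symmetric $L\times L$ matrix with zero diagonal and small norm $\varrho=\|P\|_F>0$. There are local measurements on a pure state of $L$ qubits whose outcome $N$ has mean zero and covariance $\Sigma_1=I+P+O(\varrho^2)$, with
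\begin{align*}
D_{\rm KL}(P_N\|\mathcal N(0,\Sigma_1))+\sum_iH(\psi_i)\le\frac{\varrho^2}2\log\frac1\varrho+O(\varrho^2).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $|\psi\rangle$ be proportional to $|0\cdots0\rangle+\frac12\sum_{i<j}p_{i,j}|e_i+e_j\rangle$, where $e_i$ is the $i$th unit vector, read as a bit string. Measure each qubit with the POVM $(|0\rangle+s|1\rangle)(\langle0|+s\langle1|)\gamma(\mathrm ds)$. The density of $N$ with respect to $\gamma$ is
\begin{align*}
\Big(1+\frac12\sum_{i<j}p_{i,j}s_is_j\Big)^2\Big/\Big(1+\frac{\varrho^2}8\Big),
\end{align*}
which gives the mean and the covariance. This density is $1+O(\varrho)$ in $L^2(\gamma)$, so $D_{\rm KL}(P_N\|\mathcal N(0,\Sigma_1))\le D_{\rm KL}(P_N\|\gamma)=O(\varrho^2)$. Finally, $H(\psi_i)$ is at most the binary entropy of $\langle1|\psi_i|1\rangle$, and these $L$ probabilities sum to at most $\varrho^2/4$. Concavity of the binary entropy gives the claim.
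\end{IEEEproof}

Pairs that some encoder sees are handled as in \cite{CEK,XTZC}. For each pair $i<j$ outside $\cE$, take the row $|\theta_{i,j}|^{1/2}(e_i-\mathrm{sgn}(\theta_{i,j})e_j)^T$ with an independent standard Gaussian noise (a measurement on a one-dimensional system). These rows form a matrix $F_0$ with $\Theta+F_0^TF_0=\Phi+\Lambda$, where $\Lambda$ is diagonal. For large $\lambda$, append the $L$ rows of $F_1=(\lambda I-\Lambda)^{1/2}$, with noise covariance
\begin{align*}
\Sigma_1=I+P+O(\lambda^{-2}),\qquad P=\alpha\Phi/\lambda,
\end{align*}
where $\alpha\in[0,1]$. Then
\begin{align*}
D^{-1}=\lambda I+\Phi+F_1(\Sigma_1^{-1}-I)F_1=\lambda I+(1-\alpha)\Phi+O(\lambda^{-1}),
\end{align*}
so $d=\lambda^{-1}+O(\lambda^{-3})$. In each choice below, $\Sigma_1$ is continuous in $\lambda$, so every small $d$ occurs. The matrix $D/d-I=-(1-\alpha)d\Phi+O(d^2)$ has trace zero. Hence
\begin{align}
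R_0-r_C(d)=-\frac12\log\det(D/d)=(1-\alpha)^2\kappa d^2+O(d^3).\label{eq:R0}
\end{align}

Taking $\alpha=0$ and $\Sigma_1=I$ gives
\begin{align}
r_\bS(d)-r_C(d)\le\kappa d^2+O(d^3).\label{eq:achC}
\end{align}
(If $\kappa=0$, this choice has $D=dI$ exactly.) For non-signaling codes take $\Sigma_1=I+P$. The extra rate in Lemma \ref{lem:inner} is $\frac14\|P\|_F^2+O(d^3)=\alpha^2\kappa d^2+O(d^3)$, so $\alpha=1/2$ gives
\begin{align}
r^{\rm NS}_\bS(d)-r_C(d)\le\frac12\kappa d^2+O(d^3).\label{eq:achNS}
\end{align}
For entangled codes use Lemma \ref{lem:state} with $\alpha=1/(2\log\lambda)$. Since $\varrho^2=4\kappa\alpha^2/\lambda^2$, the extra rate is at most $2\kappa\alpha^2d^2(\tau+O(\log\tau))$. Adding (\ref{eq:R0}),
\begin{align}
r^{\rm Q}_\bS(d)-r_C(d)\le\kappa d^2\Big(1-\frac1{2\tau}+O\Big(\frac{\log\tau}{\tau^2}\Big)\Big).\label{eq:achQ}
\end{align}

\subsection{Estimates Common to the Three Converses}

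Fix a small $d$ and one of the three classes. Take a code in that class whose rate is at most $d^4$ above the rate-distortion function of the class, and for which $\tr(D)\le L(d+d^4)$. Fix $b=\|\Phi\|+1$ and put
\begin{align*}
K\triangleq d^{-1}I+\Phi,\qquad B\triangleq bI-\Phi,\qquad\beta\triangleq d^{-1}+b.
\end{align*}
The matrices $K$ and $B$ are positive definite, they commute, and $K+B=\beta I$. Let $\tilde N(t)$ be independent standard Gaussian vectors, independent of $(X^n,W)$. Define
\begin{align*}
G(t)&\triangleq B^{1/2}X(t)+\tilde N(t),\\
Z(t)&\triangleq\beta^{-1/2}\big(K(X(t)-\hat X(t))-B^{1/2}\tilde N(t)\big)
=\beta^{1/2}X(t)-\beta^{-1/2}\big(K\hat X(t)+B^{1/2}G(t)\big).
\end{align*}
Given $(W,G^n)$, the sequence $Z^n$ is thus a translate of $\beta^{1/2}X^n$. Put
\begin{align*}
C&=(c_{i,j})\triangleq\frac1n\sum_t\EE[Z(t)Z(t)^T]=\beta^{-1}(KDK+B),\qquad
c\triangleq\Big(\sum_{(i,j)\in\cE}c_{i,j}^2\Big)^{1/2},\\
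\Omega&\triangleq R-\frac12\log\det(\Gamma K)+\frac12\big(\tr(KD)-L\big).
\end{align*}
Informally, $c$ is the correlation created across the pairs in $\cE$, and $\Omega$ is the rate spent on it. We have $D=K^{-1}+\beta K^{-1}(C-I)K^{-1}$, and therefore
\begin{align*}
\tr(KD)-L\le Ld^3+\tr(\Phi D)=-4\kappa d^2+2d\sum_{(i,j)\in\cE}\theta_{i,j}c_{i,j}+O(d^3+d^2\|C-I\|).
\end{align*}
Also $\frac12\log\det(dK)=-\kappa d^2+O(d^3)$. The Cauchy--Schwarz inequality now gives
\begin{align}
R-r_C(d)\ge\kappa d^2+\Omega-\sqrt{2\kappa}\,d\,c-O(d^3+d^2\|C-I\|).\label{eq:master}
\end{align}
It remains to bound $\Omega$ from below in terms of $c$.

Fix a splitting $\bT=\{\cT_1,\dots,\cT_k\}$. Let $\cT_0$ be the set of the remaining sources, let $\cT_{-a}$ be the union of the members of $\bT$ other than $\cT_a$, and put $V\triangleq(G^n,X^n_{\cT_0})$. The precision matrix of $X(t)$ given $G(t)$ is $\Theta+B$, which vanishes on $\cE$. Hence the blocks $X^n_{\cT_1},\dots,X^n_{\cT_k}$ are independent given $V$. Let \emph{party} $a$ consist of the encoders whose views meet $\cT_a$, and add any leftover encoders to party $1$. Write $W_{(a)}$ for the messages of party $a$ and $W_{(-a)}$ for all the others.

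For an entangled code, the posterior law of the blocks is itself produced by local measurements on a pure state. To see this, let $Q_a$ be the quantum system of party $a$ and $Q_{-a}$ that of the other parties. Given $V=v$, party $a$ applies a POVM $A_{(a)}(\cdot|x,v)$, where $x$ is the value of $X^n_{\cT_a}$ and has law $p_a(\mathrm dx|v)$. For each $(w,v)$ with $\Pr(W=w|V=v)>0$, define
\begin{align*}
\bar A_a\triangleq\int A_{(a)}(w_{(a)}|x,v)\,p_a(\mathrm dx|v),\qquad
M_a(\mathrm dx)\triangleq\bar A_a^{-1/2}A_{(a)}(w_{(a)}|x,v)\bar A_a^{-1/2}\,p_a(\mathrm dx|v).
\end{align*}
Then $M_a$ is a POVM on the support of $\bar A_a$. The vector $\bigotimes_a\bar A_a^{1/2}|\psi\rangle$ has squared norm $\Pr(W=w|V=v)$. Call its normalization $|\psi_{w,v}\rangle$. By Bayes' rule, measuring $\bigotimes_aM_a$ on $\psi_{w,v}$ produces the law of the blocks given $(W,V)=(w,v)$. Whenever $X^n_{\cT_a}$ or $Z^n_{\cT_a}$ appears jointly with $Q_{-a}$ or a part of it, we mean that $(W,V)$ is drawn, $\psi_{W,V}$ is prepared, and only $M_a$ is measured.

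For a random vector $Z\in\mathbb R^q$ and classical or quantum side information $Y$, write $h(Z|Y)=h(Z)-I(Z;Y)$ and
\begin{align*}
\delta(Z|Y)\triangleq D_{\rm KL}(P_Z\|\gamma)+I(Z;Y)=\frac q2\log(2\pi)+\frac12\EE|Z|^2-h(Z|Y).
\end{align*}
This quantity is nonnegative, and it can only decrease when part of $Y$ is discarded.

\begin{lemma}\label{lem:cut}
The inequality
\begin{align*}
n\Omega\ge\delta(Z^n_{\cT_0}|W,G^n)+\sum_{a=1}^k\delta(Z^n_{\cT_a}|W,V,Y_a)
\end{align*}
holds with $Y_a=X^n_{\cT_{-a}}$ for every non-signaling code, and with $Y_a=Q_{-a}$ for every entangled code.
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{app:cut}.
\end{IEEEproof}

Let $\mathcal L=\{1,\dots,L\}$ and, for $\cA\subseteq\mathcal L$, let $g(\cA)\triangleq\frac12(\tr(C_\cA)-|\cA|-\log\det(C_\cA))$. Gaussian vectors maximize conditional entropy for given second moments. Hence, for disjoint $\cA$ and $\cA'$,
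\begin{align}
\delta(Z^n_\cA|W,G^n,Z^n_{\cA'})\ge n\big(g(\cA\cup\cA')-g(\cA')\big).\label{eq:maxent}
\end{align}
Our code is non-signaling whichever class was chosen, and a splitting exists because $\kappa>0$. Lemma \ref{lem:cut}, the chain rule, and (\ref{eq:maxent}) give $n\Omega\ge\delta(Z^n|W,G^n)\ge ng(\mathcal L)$. Since $\|D\|=O(d)$, we have $\|C\|=O(1)$, so this implies $\|C-I\|^2=O(\Omega)$. On the other hand, (\ref{eq:achC}) and (\ref{eq:master}) give $\Omega=O(d\|C-I\|+d^3)$. Therefore
\begin{align}
\|C-I\|=O(d),\qquad\Omega=O(d^2),\label{eq:apriori}
\end{align}
and the error term in (\ref{eq:master}) is $O(d^3)$. Minimizing over $c$ in (\ref{eq:master}) shows that, for any $\mu>0$,
\begin{align}
\Omega\ge\mu c^2-O(d^3)\quad\Longrightarrow\quad R-r_C(d)\ge\kappa d^2\Big(1-\frac1{2\mu}\Big)-O(d^3).\label{eq:mu}
\end{align}

\subsection{Converse for Unassisted and Non-Signaling Codes}

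For an unassisted code, take $(i,j)\in\cE$ and $\bT=\{\{i\},\{j\}\}$. Given $V$, each event $\{W=w\}$ is a product set in $(X_i^n,X_j^n)$, so $Z_i^n$ and $Z_j^n$ are independent given $(W,V)$. Since $\frac12\EE|\EE[Z|Y]|^2\le\delta(Z|Y)$ for classical $Y$, Lemma \ref{lem:cut} gives
\begin{align*}
n|c_{i,j}|=\big|\EE\big\langle\EE[Z_i^n|W,V],\EE[Z_j^n|W,V]\big\rangle\big|\le\delta(Z_i^n|W,V)+\delta(Z_j^n|W,V)\le n\Omega.
\end{align*}
Thus $c=O(d^2)$, and (\ref{eq:master}) and (\ref{eq:achC}) prove (\ref{eq:base}).

For a non-signaling code, (\ref{eq:apriori}) gives $g(\cA)=\frac14\|C_\cA-I\|_F^2+O(d^3)$. By Lemma \ref{lem:cut} and (\ref{eq:maxent}),
\begin{align*}
\Omega\ge g(\cT_0)+\sum_{a=1}^k\big(g(\mathcal L)-g(\mathcal L\setminus\cT_a)\big)
=\frac14\|C-I\|_F^2+\frac12\sum_{(i,j)\in\cE_\bT}c_{i,j}^2+O(d^3).
\end{align*}
The equality holds because an entry of $C-I$ is counted twice if it joins two different members of $\bT$, and once otherwise. Now $\frac14\|C-I\|_F^2\ge\frac12c^2$. Averaging over $\bT$ with weights $x_\bT/\nu$, where the $x_\bT$ attain $\nu$, gives $\Omega\ge\frac12(1+1/\nu)c^2-O(d^3)$. Together with (\ref{eq:mu}), (\ref{eq:achNS}), and (\ref{eq:base}), this proves (\ref{eq:NS}).

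\subsection{Converse for Entangled Codes}

For a matrix $\sigma\succeq0$ and a Hermitian matrix $\Delta$ supported on the support of $\sigma$, the Bogoliubov--Kubo--Mori norm is defined by
\begin{align*}
\|\Delta\|_\sigma^2\triangleq\int_0^\infty\tr\big(\Delta(\sigma+sI)^{-1}\Delta(\sigma+sI)^{-1}\big)\,\mathrm ds .
\end{align*}

\begin{lemma}\label{lem:ent}
Let $Z\in\mathbb R^q$ have a density and finite second moments. Let $Q$ be a finite-dimensional system whose state is $\sigma_z$ when $Z=z$, and put $\sigma=\EE[\sigma_Z]$. Then
\begin{align*}
\sum_{i=1}^q\big\|\EE[Z_i\sigma_Z]\big\|_\sigma^2\le2\delta(Z|Q).
\end{align*}
\end{lemma}
\begin{IEEEproof}
This is proved in Appendix \ref{app:ent}.
\end{IEEEproof}

\begin{lemma}\label{lem:pure}
Let $\psi$ be a pure state of finite-dimensional systems $Q$ and $Q'$, with marginals $\sigma$ and $\sigma'$. Let $T$ and $T'$ be Hermitian operators on $Q$ and $Q'$, and put $\Delta=\tr_Q(T\psi)$ and $\Delta'=\tr_{Q'}(T'\psi)$. For every $\tau>0$,
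\begin{align*}
\langle\psi|T\otimes T'|\psi\rangle^2\le\|\Delta\|_{\sigma'}^2\Big(\frac{\tr(\sigma'T'^2)}\tau+\frac{\sinh^2\tau}{\tau^2}\|\Delta'\|_\sigma^2\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $|\psi\rangle=\sum_i\sqrt{p_i}|i\rangle|i\rangle$ in Schmidt form with $p_i>0$. Put $m_{i,j}=\sqrt{p_ip_j}$ and $s_{i,j}=\frac12\log(p_i/p_j)$, and let $\varphi(s)=\sinh(s)/s$, with $\varphi(0)=1$. We have $|\Delta_{i,j}|=m_{i,j}|T_{i,j}|$, likewise for $\Delta'$, and $\int_0^\infty\frac{\mathrm ds}{(p_i+s)(p_j+s)}=\frac1{m_{i,j}\varphi(s_{i,j})}$. Hence
\begin{align*}
\langle\psi|T\otimes T'|\psi\rangle&=\sum_{i,j}m_{i,j}T_{i,j}T'_{i,j},&
\tr(\sigma'T'^2)&\ge\sum_{i,j}m_{i,j}|T'_{i,j}|^2\cosh s_{i,j},\\
\|\Delta\|_{\sigma'}^2&=\sum_{i,j}\frac{m_{i,j}|T_{i,j}|^2}{\varphi(s_{i,j})},&
\|\Delta'\|_{\sigma}^2&=\sum_{i,j}\frac{m_{i,j}|T'_{i,j}|^2}{\varphi(s_{i,j})}.
\end{align*}
By the Cauchy--Schwarz inequality, the left side of the claim is at most $\|\Delta\|_{\sigma'}^2\sum_{i,j}m_{i,j}|T'_{i,j}|^2\varphi(s_{i,j})$. Finally, $\varphi(s)\le\cosh(s)/\tau$ if $|s|\ge\tau$, and $\varphi(s)\le\varphi(\tau)^2/\varphi(s)$ if $|s|\le\tau$.
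\end{IEEEproof}

Fix a splitting and put $\delta_a=\delta(Z^n_{\cT_a}|W,V,Q_{-a})$, so that $\sum_a\delta_a\le n\Omega$ by Lemma \ref{lem:cut}. Given $(w,v)$ and $i\in\cT_a$, the variable $Z_i(t)$ is an affine function $z_{i,t}$ of the outcome of $M_a$. Let $T_{i,t}=\int z_{i,t}(x)M_a(\mathrm dx)$.

Fix $a$. For every $(w,v)$, $i\in\cT_a$, and $t$, apply Lemma \ref{lem:pure} to $\psi_{w,v}$ with
\begin{align*}
Q=Q_a,\qquad Q'=Q_{-a},\qquad T=T_{i,t},\qquad T'=\sum_{j\in\cT_{-a}}c_{i,j}T_{j,t}.
\end{align*}
Put $u_a=\sum_{i\in\cT_a,\,j\in\cT_{-a}}c_{i,j}^2$. Summing over $(i,t)$ and averaging over $(W,V)$, we obtain
\begin{align}
\EE\sum\langle\psi_{W,V}|T\otimes T'|\psi_{W,V}\rangle&=nu_a,\label{eq:s1}\\
\EE\sum\|\Delta\|_{\sigma'}^2&\le2\delta_a,\label{eq:s2}\\
\EE\sum\tr(\sigma'T'^2)&\le n\|C\|u_a,\label{eq:s3}\\
\EE\sum\|\Delta'\|_\sigma^2&\le2n\Omega u_a.\label{eq:s4}
\end{align}
Here (\ref{eq:s1}) follows from the definition of $C$, and (\ref{eq:s2}) is Lemma \ref{lem:ent} applied for each $(w,v)$. For (\ref{eq:s3}), note that $T'$ is the first-moment operator of the outcome $\sum_jc_{i,j}Z_j(t)$ of a POVM, so $T'^2$ is at most the second-moment operator. For (\ref{eq:s4}), the triangle and Cauchy--Schwarz inequalities bound the left side by
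\begin{align*}
u_a\sum_{a'\ne a}\EE\sum_{j\in\cT_{a'},\,t}\big\|\tr_{Q_{-a}}(T_{j,t}\psi_{W,V})\big\|_\sigma^2
\le2u_a\sum_{a'\ne a}\delta(Z^n_{\cT_{a'}}|W,V,Q_a)\le2u_a\sum_{a'\neq a}\delta_{a'}.
\end{align*}
The first step is Lemma \ref{lem:ent} again, and the second holds because $Q_a$ is part of $Q_{-a'}$.

Take square roots in Lemma \ref{lem:pure}, sum and average, and apply the Cauchy--Schwarz inequality. By (\ref{eq:s1})--(\ref{eq:s4}),
\begin{align*}
nu_a\le2\delta_a\Big(\frac{\|C\|}\tau+\frac{2\Omega\sinh^2\tau}{\tau^2}\Big).
\end{align*}
With $\tau=\log(1/d)$ we have $\sinh\tau\le1/(2d)$, so by (\ref{eq:apriori}) the last factor is at most $\tau^{-1}+O(\tau^{-2})$. Summing over $a$ gives
\begin{align*}
\sum_{(i,j)\in\cE_\bT}c_{i,j}^2=\frac12\sum_au_a\le\Omega\big(\tau^{-1}+O(\tau^{-2})\big).
\end{align*}
Summing this over $\bT$ with the weights $x_\bT$ yields $\Omega\ge(\tau-O(1))c^2/\nu$. By (\ref{eq:mu}),
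\begin{align*}
r^{\rm Q}_\bS(d)-r_C(d)\ge\kappa d^2\Big(1-\frac\nu{2\tau}-O(\tau^{-2})\Big).
\end{align*}
Together with (\ref{eq:achQ}) and (\ref{eq:base}), this proves (\ref{eq:Q}). The last assertion of Theorem \ref{thm:1} follows from Remark \ref{rem:nu}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

Define
\begin{align*}
f(\theta)\triangleq\frac12\log\Big(\frac{\det(\Gamma)}{2d^2}\big(1+\sqrt{1+4\theta^2d^2}\big)\Big).
\end{align*}
By symmetry and time sharing, the average distortion constraint may be replaced by the constraint $d$ on each source. The sum-rate bound of \cite[Theorem 1]{WTV} then reads $r_\bS(d)\ge f(\theta_{1,2})$, where $\theta_{1,2}=-\rho/(1-\rho^2)\neq0$.

Take the noise of Lemma \ref{lem:state} with $p_{1,2}=p$, where $p$ is small and has the sign of $\theta_{1,2}$, and let $F=\sqrt\lambda\,I$. By symmetry, $D=(\Theta+\lambda\Sigma_1^{-1})^{-1}$ has equal diagonal entries. They decrease strictly from $1$ to $0$ as $\lambda$ grows. So they equal $d$ for a unique $\lambda$, which tends to some $\lambda_0>0$ as $p\to0$. The off-diagonal entry of $D^{-1}$ is then $\theta'=\theta_{1,2}-\lambda_0p+o(p)$.

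The off-diagonal entry of $D$ is $-\theta'\det(D)$, so $\det(D)=d^2-\theta'^2\det(D)^2$. Solving for $\det(D)$ gives $R_0=f(\theta')$. By Lemmas \ref{lem:inner} and \ref{lem:state},
\begin{align*}
r^{\rm Q}_\bS(d)\le f(\theta')+O\big(p^2\log(1/|p|)\big)=f(\theta_{1,2})-\lambda_0|f'(\theta_{1,2})|\,|p|+o(p).
\end{align*}
Since $f'(\theta_{1,2})\ne0$, the right side is below $r_\bS(d)$ for small $p$.

\section{Conclusion}\label{sec:conc}

When a generalized Gaussian multiterminal system has a high-resolution penalty, entanglement among the encoders removes a fraction of it of order $1/\log(1/d)$. Non-signaling correlations remove asymptotically at least half of it, but not all. The constants are determined when $\nu=1$. For covers with $\nu>1$, such as $\{\{1,2\},\{2,3\},\{3,4\}\}$, the two sides of (\ref{eq:Q}) and of (\ref{eq:NS}) differ by a constant factor, and we have not found the sharp values. The exact assisted rate-distortion functions at fixed $d$ also remain open.

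\appendices
\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

Part 1) is the Gaussian Berger--Tung bound \cite[Proposition 1]{XTZC}. For the other parts, assign each row of $F$ to an encoder that sees its support, and treat the $J$ rows as separate encoders. Merging encoders preserves each class of codes. In part 3), let $N\sim\mathcal N(0,\Sigma)$. In both parts $N$ is independent of $X$, and we may assume that $h(N)$ is finite.

\subsection{Two Reductions}

First, we may allow a finite-valued seed $\omega$, independent of the sources and known to all terminals, and we may count $H(W|\omega)/n$ as the rate. To see this, repeat the code over many blocks, fix the seeds according to a schedule with the right frequencies, and apply Slepian--Wolf coding \cite{CT} to the outputs. The reconstructions are bounded and $X$ has finite fourth moments, so an error event of probability $\epsilon$ adds only $O(\sqrt\epsilon)$ to the distortion.

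Second, we discretize. Round each coordinate of $FX$ and of $N$ to $\eta\mathbb Z$ and clip it, obtaining finite-valued $Y$ and $\bar N$. Put $U=Y+\bar N$. Let $\eta\downarrow0$, with the clipping level growing fast enough. Then $U\to FX+N$ in $L^2$, so the distortion of the linear estimate $DF^T\Sigma^{-1}U$ tends to $d$. Adding a uniform dither to $U$ and using the Gaussian entropy bound gives
\begin{align*}
H(U)+J\log\eta\le\frac12\log\det\big(2\pi e(F\Gamma F^T+\Sigma)\big)+o(1),
\end{align*}
while Jensen's inequality gives $H(\bar N)+J\log\eta\ge h(N)-o(1)$. Hence
\begin{align}
H(U)-H(\bar N)\le R_0+D_{\rm KL}(P_N\|\mathcal N(0,\Sigma))+o(1).\label{eq:disc}
\end{align}
Let $h_j$ be the entropy of $\bar N_j$ given the other coordinates of $\bar N$. For Gaussian $N$ we have $H(\bar N_\cA)+|\cA|\log\eta\to h(N_\cA)$ for every $\cA$, so
\begin{align}
H(\bar N)-\sum_jh_j\to\frac12\log\det(\Sigma)+\frac12\sum_j\log(\Sigma^{-1})_{j,j}.\label{eq:dtc}
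\end{align}
Now fix the discretization. By (\ref{eq:disc}) and (\ref{eq:dtc}), it suffices to approach the distortion of the linear estimate at rate $H(U)-H(\bar N)+\sum_jH(\psi_j)$ in part 2), and at rate $H(U)-\sum_jh_j$ in part 3).

\subsection{Entangled Codes}

\begin{proposition}[Winter \cite{Winter}; see also {\cite[Section 2]{WHBH}}]\label{prop:W}
Let $\{\Pi_u\}$ be a POVM with finitely many outcomes, applied to a finite-dimensional state $\sigma$. Put $p_u=\tr(\sigma\Pi_u)$ and $\chi=H(\sigma)-\sum_up_uH(\sqrt\sigma\,\Pi_u\sqrt\sigma/p_u)$. For every $\epsilon>0$ and all large $n$, there is a finite mixture of POVMs with outcomes $u^n$, each having at most $e^{n(\chi+\epsilon)}$ nonzero elements, with the following property. If the mixture is used in place of $\Pi^{\otimes n}$ on $\sigma^{\otimes n}$, the joint state of the outcome and a purifying system changes by at most $\epsilon$ in trace norm.
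\end{proposition}

The variable $U_j$ is the outcome of a POVM on the classical register $Y_j$ together with part $j$ of the entangled state. This POVM is block diagonal in $Y_j$, so its quantity $\chi$ satisfies
\begin{align*}
\chi_j\le I(U_j;Y_j)+H(\psi_j)=H(U_j)-H(\bar N_j)+H(\psi_j).
\end{align*}
Let encoder $j$ use the mixture of Proposition \ref{prop:W}, with the component chosen by an independent seed $\omega_j$, and let $W_j$ be its outcome. Replacing the $J$ measurements one at a time shows that the law of $(X^n,W)$ is within $J\epsilon$ of that of $(X^n,U^n)$ in total variation. The distortion therefore changes by $O(\sqrt\epsilon)$.

By independence of the seeds, data processing, and continuity of entropy,
\begin{align*}
\sum_jH(W_j|\omega_j)-H(W|\omega)&=\sum_jH(W_j,\omega_j)-H(W,\omega)\\
&\ge\sum_jH(W_j)-H(W)\ge n\Big(\sum_jH(U_j)-H(U)-O(\epsilon)\Big)
\end{align*}
for large $n$. Since $H(W_j|\omega_j)\le n(\chi_j+\epsilon)$ and $\sum_jH(\bar N_j)\ge H(\bar N)$, we get
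\begin{align*}
\frac1nH(W|\omega)\le H(U)-H(\bar N)+\sum_jH(\psi_j)+O(\epsilon).
\end{align*}
This proves part 2). For two parties, a sum rate of this form appears in \cite{AHP}.

\subsection{Non-Signaling Codes}

By continuity we may assume that $\bar N$ has rational probabilities. Let $n$ be a large multiple of their denominators, and let $\zeta$ be the uniform law on the type class of $\bar N$. For $\cA\subseteq\{1,\dots,J\}$, the marginal $\zeta_\cA$ is uniform on the type class of $\bar N_\cA$. For $j\in\cA$, each sequence in the support of $\zeta_{\cA\setminus j}$ has at least $e^{nh_j-O(\log n)}$ extensions in the support of $\zeta_\cA$.

Below, $u_j$ and $y_j$ denote sequences of length $n$ over the alphabets of $U_j$ and $Y_j$. Put each $u_j$ into a codebook $\mathcal B_j$ independently with probability $\pi_j=\min\{1,e^{-n(h_j-\epsilon)}\}$. Define $q_\emptyset=1$ and
\begin{align*}
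q_\cA(u_\cA|y_\cA)\triangleq\zeta_\cA(u_\cA-y_\cA)\prod_{j\in\cA}\frac{\mathbf 1\{u_j\in\mathcal B_j\}}{\pi_j}.
\end{align*}
The sum $\sum_{u_j}q_\cA$ equals $q_{\cA\setminus j}$ times a binomial variable divided by its mean. Either $\pi_j=1$, or this mean is at least $e^{n\epsilon/2}$. By the Chernoff bound and a union bound over exponentially many cases, with probability tending to one,
\begin{align}
\Big|\sum_{u_j}q_\cA-q_{\cA\setminus j}\Big|\le\frac1n\,q_{\cA\setminus j}\quad\text{for all }j\in\cA\text{ and all arguments}.\label{eq:cons}
\end{align}

Assume (\ref{eq:cons}). Let encoder $j$ output an element of $\mathcal B_j$ or an erasure symbol. To the event that the encoders in $\cA$ output $u_\cA$ and all the others erase, assign the probability
\begin{align*}
\sum_{\cA'\supseteq\cA}(-1)^{|\cA'\setminus\cA|}(1-\epsilon)^{|\cA'|}\sum_{u_{\cA'\setminus\cA}}q_{\cA'}(u_{\cA'}|y_{\cA'})
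=(1-\epsilon)^{|\cA|}q_\cA(u_\cA|y_\cA)\big(\epsilon^{J-|\cA|}+O(1/n)\big).
\end{align*}
This is nonnegative for large $n$. By inclusion--exclusion, the probability that the encoders in $\cA$ output $u_\cA$, whatever the others do, is exactly $(1-\epsilon)^{|\cA|}q_\cA(u_\cA|y_\cA)$. The case $\cA=\emptyset$ shows that the total mass is one. These probabilities, taken over all subsets $\cA$ of a group of encoders, determine the joint output law of that group, and they involve only its inputs. So the kernel is non-signaling. Some encoder erases with probability $O(\epsilon)$.

Call $(x^n,u)$ bad if $u$ is not weakly $\epsilon$-typical for $U$, or if the empirical distortion of the linear estimate exceeds its single-letter mean by more than $\epsilon$. The average of $q_{\{1,\dots,J\}}(u|y)$ over the codebooks is $\zeta(u-y)$. When the noise is drawn from $\zeta$ independently of $X^n$, bad pairs have vanishing probability by the law of large numbers. Also, the expected number of typical $u$ in $\prod_j\mathcal B_j$ is at most $e^{n(H(U)+\epsilon)}\prod_j\pi_j$.

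By Markov's inequality, for large $n$ there are codebooks satisfying (\ref{eq:cons}) for which, with probability $1-O(\epsilon)$, the output has no erasure, is not bad, and lies in a fixed set of size $\exp(n(H(U)-\sum_jh_j+O(\epsilon)))$. The whole output alphabet has size $e^{O(n)}$. Hence $H(W)/n\le H(U)-\sum_jh_j+O(\epsilon)$, and the excess distortion is $O(\sqrt\epsilon)$. This proves part 3).

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

In both cases, $X^n_{\cT_a}$ is independent of $(W_{(-a)},Y_a)$ given $V$. For a non-signaling code, this holds because the blocks are independent given $V$ and the law of $W_{(-a)}$ does not depend on the inputs of party $a$. For an entangled code, put $\bar A_{-a}=\bigotimes_{a'\ne a}\bar A_{a'}$. Given $v$, the unnormalized state of $Q_{-a}$ attached to $(x,w)$ is
\begin{align*}
p_a(\mathrm dx|v)\,\bar A_{-a}^{1/2}\,\tr_{Q_a}\big(A_{(a)}(w_{(a)}|x,v)\psi\big)\,\bar A_{-a}^{1/2}.
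\end{align*}
Its sum over $w_{(a)}$ is $p_a(\mathrm dx|v)$ times an operator that does not depend on $x$, as required.

Since $W_{(a)}$ is classical, it follows that
\begin{align*}
I(X^n_{\cT_a};W,Y_a|V)=I(X^n_{\cT_a};W_{(a)}|W_{(-a)},Y_a,V)\le H(W_{(a)}|W_{(-a)},V).
\end{align*}
The right sides sum to at most $H(W|V)$. Let $\delta$ denote the right side of the inequality in the lemma. Using the independence of the blocks given $V$, we get
\begin{align*}
nR&\ge I(V;W)+H(W|V)\\
&\ge I(G^n;W)+h(X^n|G^n)-h(X^n_{\cT_0}|W,G^n)-\sum_{a=1}^kh(X^n_{\cT_a}|W,V,Y_a)\\
&=h(X^n,G^n)-h(G^n|W)+\frac{nL}2\log\frac\beta{2\pi}-\frac n2\tr(C)+\delta.
\end{align*}
Here $h(X^n,G^n)=\frac n2\log\det(\Gamma)+nL\log(2\pi e)$. Bounding $h(G^n|W)$ by the cross entropy with respect to $\prod_t\mathcal N(B^{1/2}\hat X(t),\beta K^{-1})$ gives
\begin{align*}
h(G^n|W)\le\frac n2\log\det(2\pi\beta K^{-1})+\frac n{2\beta}\tr(KBD+K).
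\end{align*}
Since $K+B=\beta I$, we have $\beta^{-1}\tr(KBD+K)+\tr(C)=\tr(KD)+L$. Substituting,
\begin{align*}
nR\ge\frac n2\big(\log\det(\Gamma K)+L-\tr(KD)\big)+\delta,
\end{align*}
which is $n\Omega\ge\delta$.

\section{Proof of Lemma \ref{lem:ent}}\label{app:ent}

We use the semigroup method of Bakry and \'Emery \cite{BE}; see \cite{CM,GJL} for noncommutative entropy inequalities of this kind. We also use Lieb's theorem \cite{Lieb} that $(\sigma,\Delta)\mapsto\|\Delta\|_\sigma^2$ is jointly convex.

Restrict $Q$ to the support of $\sigma$. Put $f(z)=\frac{\mathrm dP_Z}{\mathrm d\gamma}(z)\,\sigma_z$ and $\Delta_i=\int z_if\,\mathrm d\gamma=\EE[Z_i\sigma_Z]$. Then $\int f\,\mathrm d\gamma=\sigma$ and
\begin{align*}
\delta(Z|Q)=\mathrm{Ent}(f)\triangleq\int\tr(f\log f)\,\mathrm d\gamma-\tr(\sigma\log\sigma).
\end{align*}

Suppose first that the eigenvalues of $f$ are bounded above and away from zero. Let $f_s$ be the image of $f$ under the Ornstein--Uhlenbeck semigroup, acting entrywise. For $s>0$ it is smooth with bounded derivatives, and
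\begin{align*}
\int f_s\,\mathrm d\gamma=\sigma,\qquad\int\partial_if_s\,\mathrm d\gamma=\int z_if_s\,\mathrm d\gamma=e^{-s}\Delta_i.
\end{align*}
Integration by parts and Jensen's inequality give
\begin{align*}
-\frac{\mathrm d}{\mathrm ds}\mathrm{Ent}(f_s)=\sum_i\int\tr(\partial_if_s\,\partial_i\log f_s)\,\mathrm d\gamma
=\sum_i\int\|\partial_if_s\|_{f_s}^2\,\mathrm d\gamma\ge e^{-2s}\sum_i\|\Delta_i\|_\sigma^2.
\end{align*}
By convexity, $0\le\mathrm{Ent}(f_s)\le\mathrm{Ent}(f)$. Integrating over $s>0$ proves the claim.

For general $f$, let $\mathcal P$ be the partition of $\mathbb R^q$ into small cubes that tile $[-\ell,\ell]^q$ and one outer cell. Apply the preceding case to $(1-\epsilon)\EE_\gamma[f|\mathcal P]+\epsilon\sigma$. This function has the same mean $\sigma$, and by convexity its entropy is at most $\mathrm{Ent}(f)$. Its first moments are $(1-\epsilon)\int\EE_\gamma[z_i|\mathcal P]f\,\mathrm d\gamma$. Since $\EE_\gamma[z_i|\mathcal P]=0$ on the outer cell and $\EE|Z|<\infty$, they tend to $\Delta_i$ as $\ell\to\infty$ and the mesh and $\epsilon$ tend to zero. The lemma follows.

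\end{document}
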